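\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\Large Online submodular welfare maximization in phases:\\ Greedy is optimal only at the ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy is an optimal polynomial-time algorithm for online submodular welfare maximization, both for i.i.d.\ items (ratio $1-1/e$) and for adversarial items (ratio $1/2$). In both cases coverage valuations are already the hardest. We ask what happens when the items are i.i.d.\ within each of $K$ phases, and each distribution is revealed only when its phase begins. For coverage valuations we determine the optimal polynomial-time ratio for every $K$, assuming $NP\neq RP$. It is $0.5838$ for two phases and $\frac12+\frac{1+o(1)}{4K}$ in general. For an arbitrary monotone submodular objective we determine the optimal ratio with polynomially many value queries. It is $0.5600$ for two phases and $\frac12+\frac{1+o(1)}{8K}$ in general. For every $K\geq2$, Greedy is only $1/2$-competitive, and submodular valuations are strictly harder than coverage valuations.
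\end{abstract}

\section{Introduction}

In online welfare maximization, each of $m$ items must be given, as soon as it arrives, to one of $n$ agents. The aim is to maximize $\sum_i w_i(A_i)$, where $A_i$ is the bundle of agent $i$ and $w_i$ is her monotone submodular valuation.

The greedy algorithm, which maximizes the immediate gain, is $1/2$-competitive on every input \cite{FNW78,LLN06}. Kapralov, Post and Vondr\'ak \cite{KPV13} showed that it is $(1-1/e)$-competitive when the items are i.i.d., extending an analysis from \cite{DJSW11}. They also showed that neither constant can be improved in polynomial time unless $NP=RP$, even for coverage valuations. So the two models share two features: Greedy is optimal, and coverage is as hard as the general case.

These models are the ends of a scale. In the first, the distribution of items never changes. In the second, it changes after every item. We ask about the rest of the scale: \emph{what can be achieved if the distribution changes only $K-1$ times?} One may think of a seller who receives a reliable forecast each morning, but knows nothing about the following days. The question is prompted by the hard instances of \cite{KPV13}, which combine computational hardness within a stage with uncertainty between stages. To answer it, we must find exactly how these two obstacles compound.

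To our knowledge, no polynomial-time guarantee bounded away from $1/2$ was known even for $K=2$. The improvement over $1/2$ in \cite{DS06} vanishes as $n$ grows, and those in \cite{KMZ15,BFFG19} require the whole input to be in random order. Matching problems have been studied with arrivals in $K$ batches \cite{LS17,FN21}. In particular, Feng and Niazadeh \cite{FN21} obtained the optimal fractional ratio $1-(1-1/K)^K$. There each batch is easy to optimize, so only the second obstacle is present.

The work closest to ours in technique concerns submodular maximization under a cardinality constraint with constant recourse, where a solution has to stay good when unknown elements are added. D\"utting et al.\ \cite{DFL24} found the ratios attainable with unlimited computation, $2/3$ in general and $3/4$ for coverage. Fu, Zhang and Tao \cite{FZT26} found the threshold $2-\sqrt2$ for polynomially many queries.

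\paragraph{Our results.}
Let $\gamma_1=\rho_1=1-1/e$, and define
\begin{equation}\label{eq:rec}
\gamma_{K+1}=1-\gamma_K\,e^{1/\gamma_K-2},\qquad
\rho_{K+1}=\frac{5\rho_K-1-\sqrt{25\rho_K^2-22\rho_K+5}}{2}.
\end{equation}
\begin{center}
\begin{tabular}{c|cccccc}
$K$ & 1 & 2 & 3 & 4 & 5 & large\\ \hline
$\gamma_K$ & 0.6321 & 0.5838 & 0.5619 & 0.5492 & 0.5409 & $1/2+(1+o(1))/(4K)$\\
$\rho_K$ & 0.6321 & 0.5600 & 0.5395 & 0.5295 & 0.5237 & $1/2+(1+o(1))/(8K)$
\end{tabular}
\end{center}
Up to an arbitrarily small additive loss in the algorithms, the following holds for every $K$.
\begin{itemize}
\item For coverage valuations, the optimal polynomial-time ratio is $\gamma_K$, unless $NP=RP$ (Section~\ref{sec:cov}). The cases $K=1$ and $K\to\infty$ give the two thresholds of \cite{KPV13}.

\item For all monotone valuations with diminishing returns, the ratio $\rho_K$ is attainable in polynomial time. The algorithm also works for \emph{joint objectives}, which need not be sums over agents. For these, $\rho_K$ is optimal with polynomially many value queries (Section~\ref{sec:dr}).

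\item Both features of the extreme models fail for every $K\ge2$. Greedy has ratio exactly $1/2$ (Section~\ref{sec:greedy}). With polynomially many value queries, the best ratio for submodular valuations is strictly below the ratio $\gamma_K$ attainable for coverage (Section~\ref{sec:sep}).
\end{itemize}
For sums of submodular valuations and $K\geq2$, the optimal ratio therefore lies in $[\rho_K,\gamma_K)$ and is $1/2+\Theta(1/K)$. We do not determine its exact value. Unlike Greedy, our algorithms need the length of the current phase and samples from its distribution.

\paragraph{Our techniques.}
In each phase we run a local search on a pool of sampled items, and hide the real items among the samples. The real allocation is then a random subset of the pool. For coverage, the search maximizes the expected value of this subset. For general objectives, it also evaluates subsets several times larger than the real supply. This steers it away from agents who would be saturated just beyond their planned bundles, and whom a later phase might satisfy anyway.

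The potential function is in the style of the non-oblivious local search of Filmus and Ward \cite{FW14}. Random single exchanges are also used in \cite{GKSS26}, and hiding a real input among samples is familiar from \cite{HKM11}. The coverage algorithm is a discrete relative of the convex rounding of \cite{DRY11}.

The analysis rests on a trade-off for a single phase: if a fraction $c$ of the future value can be collected, then a fraction $c'$ of the present and future value together can be collected. For general objectives, $c=1$ gives $c'=2-\sqrt2$, the constant of \cite{FZT26}, and we claim no novelty for that endpoint. We find the whole trade-off curve and show that iterating it loses nothing.

Our hardness proof for coverage is that of \cite{KPV13}, with optimized drop-out rates. The one for general objectives builds on the symmetry method \cite{MSV08,Von13}. It has no drop-outs. Instead, the right allocation of each phase is invisible to value queries until the next phase begins.

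\section{Allocation in phases with coverage valuations}\label{sec:cov}

\paragraph{Welfare maximization.}
Let $M$ be a finite set of item types. A \emph{pair} $(i,j)\in[n]\times M$ stands for giving an item of type $j$ to agent $i$. An \emph{allocation} is a multiset of pairs, and $+$ denotes the union of multisets. We write $f(B\mid A)=f(A+B)-f(A)$. A \emph{(joint) objective} is a function $f$ on allocations with $f(\emptyset)=0$ that is monotone and has diminishing returns in the sense of \cite{KPV13}:
\[
f(p\mid A)\geq f(p\mid A+B)\geq0\qquad\text{for every pair $p$ and all allocations $A,B$.}
\]
This implies $f(B\mid A)\le\sum_{p\in B}f(p\mid A)$. A monotone submodular set function with $f(\emptyset)=0$ becomes an objective by ignoring repeated pairs. Welfare maximization is the case $f(A)=\sum_iw_i(A_i)$.

\paragraph{The $K$-phase model.}
An oblivious adversary fixes $f$, lengths $m_1,\dots,m_K\geq1$ and distributions $D_1,\dots,D_K$ on $M$. The algorithm knows $K$. At the start of phase $k$ it learns $m_k$ and $D_k$. Then $m_k$ items are drawn independently from $D_k$, and each is allocated irrevocably on arrival. Let $\OPT$ be the expected value of the best allocation in hindsight. An algorithm is \emph{$c$-competitive} if its expected value is always at least $c\cdot\OPT$. The known i.i.d.\ model is the case $K=1$. The adversarial model is the case of one deterministic item per phase.

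\paragraph{Coverage valuations.}
A \emph{coverage objective} has the form $f(A)=|\bigcup_{p\in A}C_p|$ for finite sets $C_p$. Welfare maximization with coverage valuations is the case where different agents use disjoint universes.

\paragraph{Oracles.}
During phase $k$, the algorithm may query $f$ on allocations of types in the supports of $D_1,\dots,D_k$. Our algorithms use only such queries and samples from $D_k$. The hardness result for coverage holds even if the sets $C_p$ for these types are listed explicitly.

\begin{theorem}\label{thm:cov}
Let $K\geq1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] There is a randomized $(\gamma_K-\delta)$-competitive algorithm for coverage objectives in the $K$-phase model, with running time polynomial in $n$, $\sum_km_k$ and $1/\delta$.
\item[(b)] For fixed $K$ and $\delta$, a randomized polynomial-time $(\gamma_K+\delta)$-competitive algorithm for welfare maximization with coverage valuations would imply $NP=RP$.
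\end{enumerate}
\end{theorem}

Put $\gamma_0=1$ and $\varphi(c)=1-ce^{1/c-2}$, so that $\gamma_{K+1}=\varphi(\gamma_K)$ for all $K\geq0$. For $c\in(1/2,1]$, differentiation gives
\begin{equation}\label{eq:phi}
1-\varphi(c)=\max_{\ell\geq0}\;e^{-\ell}(1-c+c\ell),\qquad\text{attained at }\ell=2-1/c.
\end{equation}
On $[1/2,1]$ the function $\varphi$ is increasing, with $\varphi(1/2)=1/2$, $\varphi'(1/2)=1$ and $\varphi''(c)=-c^{-3}e^{1/c-2}\in[-8,0)$. Hence $\gamma_K$ decreases to $1/2$. Since $\varphi(1/2+x)=1/2+x-4x^2+O(x^3)$, we get $\gamma_K-1/2\sim1/(4K)$.

\subsection{Warm-up: Greedy with two phases}\label{sec:greedy}

Take two groups of $b$ agents, each of whom wants only one item. The first group values types $1$ and $2$ at $W+1$. The second group values type $1$ at $W$ and type $2$ at zero. Phase $1$ brings $b$ items of type $1$, and phase $2$ brings $b$ items of type $2$. Greedy satisfies the first group in phase $1$ and gains nothing afterwards. It collects $b(W+1)$ out of $b(2W+1)$. So its ratio is $1/2$ with two phases, however long they are.

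A good allocation for one phase must therefore keep its value when the future is added to it. We now make this precise. Draw an independent copy of the entire input, and let $O_1+\dots+O_K$ be an optimal allocation of that copy, split by phases. It is independent of the run of the algorithm, and its expected value is $\OPT$. Let $B_k$ be the algorithm's allocation in phase $k$. When discussing phase $k$, we condition on the algorithm's earlier phases and abbreviate
\[
g=f(\,\cdot\mid B_1+\dots+B_{k-1}),\quad m=m_k,\quad D=D_k,\quad B=B_k,\quad O=O_k,\quad R=O_{k+1}+\dots+O_K .
\]
The function $g$ is again an objective, and it is a coverage objective if $f$ is.

\begin{lemma}\label{lem:tele}
Let $c_0,\dots,c_K\in[0,1]$ and $\eta>0$. Suppose that in every phase $k$, with $c=c_{K-k}$ and $c'=c_{K-k+1}$,
\begin{equation}\label{eq:star}
c\,\E[g(B+R)]+(1-c)\,\E[g(B)]\;\geq\;c'\,\E[g(O+R)]-3\eta\,\OPT .
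\end{equation}
Then the algorithm is $(c_K-3K\eta)$-competitive.
\end{lemma}

\begin{proof}
Let
\[
\Psi_k=c_{K-k}\,\E[f(B_1+\dots+B_k+O_{k+1}+\dots+O_K)]+(1-c_{K-k})\,\E[f(B_1+\dots+B_k)].
\]
Add $f(B_1+\dots+B_{k-1})$ to both sides of \eqref{eq:star} and take expectations. This gives $\Psi_k\geq\Psi_{k-1}-3\eta\,\OPT$. Now $\Psi_0=c_K\OPT$, and $\Psi_K$ is the expected value of the algorithm.
\end{proof}

\subsection{Local search on samples}\label{sec:pool}

Both of our algorithms use the following procedure for a phase. Its parameters are an integer $N\geq m$, a distribution $\pi$ on $\{0,\dots,N-1\}$, and an accuracy $\eta>0$. It maintains a \emph{pool} $X=(X_1,\dots,X_N)$ of pairs. For a set of slots $S\subseteq[N]$, let $X_S$ be the allocation formed by these slots. The \emph{score} of a pair $p$ at slot $l$ is
\[
G_X(l,p)=\E[g(p\mid X_S)],\qquad\text{where $s\sim\pi$ and $S$ is a uniform $s$-subset of $[N]\setminus\{l\}$.}
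\]

\paragraph{Pool algorithm:}
\begin{enumerate}
\item Let $J=\lceil mN/\eta\rceil$. Choose uniformly and independently a number $\tau\in\{0,\dots,J-1\}$, slots $l_1,\dots,l_J\in[N]$, and an $m$-subset $I\subseteq[N]$.
\item For each slot in turn, take a fresh item $j$ and write $(1,j)$ into the slot.
\item For $t=1,\dots,\tau$, take a fresh item $j$ and overwrite slot $l_t$ with the pair $(i,j)$ of largest estimated score. Each score is estimated from $\lceil(nm/\eta)^2\rceil$ independent choices of $S$.
\end{enumerate}
If a write is the last write to a slot of $I$, its fresh item is the next real item, and this item is allocated to the agent in the written pair. All other fresh items are samples from $D$.

\medskip
Step 1 determines which writes are last, so the procedure is online and allocates exactly the $m$ real items. Real items and samples have the same distribution, and the choice of agents does not refer to $I$. Thus the final pool $X$ is independent of $I$, and the real allocation is $B=X_I$.

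Let $h_X(s)$ be the average of $g(X_S)$ over all $s$-subsets $S\subseteq[N]$. The next lemma says that the final pool is almost a local optimum.

\begin{lemma}\label{lem:pool}
Let $X$ be the final pool, let $s\sim\pi$, and let $S$ be a uniform $s$-subset of $[N]$. Then
\[
m\,\E[h_X(s+1)-h_X(s)]\;\geq\;\E\Big[\sum_{p\in O}g(p\mid X_S)\Big]-2\eta\,\OPT .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_j=\max_ig((i,j))$ and $\Gamma=\E_{j\sim D}[\Gamma_j]$. The phase has at least one item and $g\leq f$, so $\Gamma\leq\OPT$. For the analysis, continue Step 3 with samples up to $t=J$, and let $X^t$ be the pool after $t$ steps. Define
\[
\Phi(X)=\E_{s\sim\pi}\Big[\frac N{s+1}\,h_X(s+1)\Big].
\]
By subadditivity, $0\leq\Phi(X)\leq\sum_lg(X_l)$. The item in each slot has distribution $D$, so $\E[\Phi(X^J)]\leq N\Gamma$. As $\tau$ is uniform, telescoping gives
\begin{equation}\label{eq:drift}
\E[\Phi(X^{\tau+1})-\Phi(X^\tau)]\leq N\Gamma/J\leq\eta\Gamma/m .
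\end{equation}

A given slot lies in a fraction $(s+1)/N$ of the $(s+1)$-subsets. So writing $p$ into slot $l$ changes $\Phi$ by exactly $G_X(l,p)-G_X(l,X_l)$. Fix $X=X^\tau$. The average of $G_X(l,X_l)$ over $l$ is $\E_s[h_X(s+1)-h_X(s)]$.

It remains to bound the score of the new pair. Each estimate averages variables in $[0,\Gamma_j]$, so its expected absolute error is at most $\eta\Gamma_j/(2nm)$. The chosen pair loses at most twice the largest of the $n$ errors, which is at most $\eta\Gamma_j/m$ in expectation. Scores are nonnegative, and $O$ contains at most $mD(j)$ items of type $j$ in expectation. So, given $l$, the expected score of the new pair is at least
\[
\E_{j\sim D}\big[\max_iG_X(l,(i,j))\big]-\frac{\eta\Gamma}m\;\geq\;\frac1m\,\E_O\Big[\sum_{p\in O}G_X(l,p)\Big]-\frac{\eta\Gamma}m .
\]
Averaging over $l$ turns a uniform $s$-subset of $[N]\setminus\{l\}$ into a uniform $s$-subset of $[N]$. Combining with \eqref{eq:drift} proves the lemma.
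\end{proof}

\subsection{Analysis of the pool algorithm for coverage}

\begin{proof}[Proof of Theorem~\ref{thm:cov}(a)]
In every phase, use $\eta=\delta/(3K)$ and $N=m+\lceil m/\eta\rceil$, and let $\pi$ be the point mass at $m$. By Lemma~\ref{lem:tele}, it suffices to prove \eqref{eq:star} for $c\in(1/2,1]$ and $c'=\varphi(c)$.

Let $x$ range over the points not covered in earlier phases. Suppose that $n_x$ slots of the final pool cover $x$, and put $\ell_x=mn_x/N$. Let $u_x$ be the probability that a uniform $m$-subset misses all of these slots. Then $u_x\leq(1-n_x/N)^m\leq e^{-\ell_x}$, and hence $u_x\ell_x\leq1-u_x$. Therefore
\[
m\,(h_X(m+1)-h_X(m))=\sum_xu_x\frac{mn_x}{N-m}\leq(1+\eta)\sum_xu_x\ell_x\leq\sum_xu_x\ell_x+\eta\,h_X(m).
\]
Let $o_x,r_x\in\{0,1\}$ indicate whether $O$ and $R$ cover $x$. Since $\E[h_X(m)]=\E[g(B)]\leq\OPT$, Lemma~\ref{lem:pool} gives
\begin{equation}\label{eq:price}
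\E\Big[\sum_xu_x(\ell_x-o_x)\Big]\geq-3\eta\,\OPT .
\end{equation}

The left-hand side of \eqref{eq:star} equals $\E[\sum_x(1-u_x+cu_xr_x)]$. We claim that every point satisfies
\[
1-u_x+cu_xr_x-cu_x(\ell_x-o_x)\;\geq\;\varphi(c)\max\{o_x,r_x\}.
\]
If $o_x=r_x=0$, the left-hand side is at least $1-u_x(1+\ell_x)\geq0$. Otherwise it is at least $1-e^{-\ell_x}(1-c+c\ell_x)$, which is at least $\varphi(c)$ by \eqref{eq:phi}. Sum over $x$, take expectations, and add $c$ times \eqref{eq:price}. The result is \eqref{eq:star}.
\end{proof}

\subsection{Optimality of $\gamma_K$}

We use the following consequence of Feige's reduction \cite{Fei98}, taken from \cite[Section~2.1]{KPV13}.

\paragraph{Hardness of offline welfare maximization.}
{\em Fix $\epsilon,C>0$. Given $n_0$ agents with coverage valuations over a universe $U$, and $\kappa n_0$ items, it is NP-hard to tell these cases apart, even if $\kappa$ exceeds any prescribed constant.
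\begin{itemize}
\item YES: some allocation gives every agent value $|U|$.
\item NO: for $\ell\leq C\kappa$, no agent values any $\ell$ items above $(1-(1-1/\kappa)^\ell+\epsilon)|U|$.
\end{itemize}}

We measure values in units of $|U|$, and take $C=\ln(1/\epsilon)$ and $\kappa$ large. In the NO case, for every $\ell\geq0$, any $\ell$ items are then worth at most
\begin{equation}\label{eq:no}
1-e^{-\ell/\kappa}+2\epsilon .
\end{equation}

The maximizers in \eqref{eq:phi} tell us how fast agents should drop out. For $k\in[K]$, let $\lambda_k=2-1/\gamma_{K-k}$ and $\alpha_k=\prod_{r<k}(1-\lambda_r)$. Then $\lambda_k\in(0,1)$ for $k<K$ and $\lambda_K=1$, so $\sum_k\alpha_k\lambda_k=1$. For $Z\in\RR_+^K$ define
\begin{equation}\label{eq:pcov}
P^{\rm cov}(Z)=\sum_{k=1}^K\alpha_k\lambda_k\Big(1-e^{-(\lambda_1Z_1+\dots+\lambda_kZ_k)}\Big).
\end{equation}
By \eqref{eq:phi}, $1-\gamma_{K-k+1}=e^{-\lambda_k}\big(\lambda_k+(1-\lambda_k)(1-\gamma_{K-k})\big)$. Unrolling this identity gives $P^{\rm cov}(\one)=\gamma_K$, where $\one=(1,\dots,1)$.

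\begin{proof}[Proof of Theorem~\ref{thm:cov}(b)]
Let $\epsilon=\delta/10$. Within this proof, replace $\lambda_1,\dots,\lambda_{K-1}$ by nearby rationals, keeping $P^{\rm cov}(\one)\leq\gamma_K+\epsilon$. Let $t$ be polynomially large and such that all $b_k=t\alpha_k\lambda_k$ are integers.

Make $t$ copies of each agent, all initially active. After phase $k$, retire $b_k$ of the $t\alpha_k$ active copies of each agent, chosen uniformly at random. Phase $k$ has its own $\kappa n_0$ types, one for each offline item. For an active agent, such a type covers the same set as the offline item. For a retired agent it covers nothing. The distribution $D_k$ is uniform on these types, and $m_k=b_k\kappa n_0$. All retirements are drawn in advance, so this is a distribution over oblivious inputs.

In the YES case, by Chernoff bounds, with high probability each type of phase $k$ arrives at least $(1-\epsilon)b_k$ times, for every $k$. The agents retiring after phase $k$ form $b_k$ copies of the offline instance, and at least $(1-\epsilon)b_k$ of these copies can then be fully satisfied. Hence $\OPT\geq(1-2\epsilon)tn_0$.

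In either case, let $\ell_i$ count the items that agent $i$ receives from the algorithm while active. Given everything the algorithm has seen by the end of phase $r$, an agent active in that phase retires after phase $k\geq r$ with probability $\alpha_k\lambda_k/\alpha_r$. So the expected sum of $\ell_i$ over the $b_kn_0$ agents retiring after phase $k$ is at most
\[
\sum_{r\leq k}m_r\frac{\alpha_k\lambda_k}{\alpha_r}=b_kn_0\cdot\kappa(\lambda_1+\dots+\lambda_k).
\]
By Jensen's inequality, the bounds \eqref{eq:no} with $\ell=\ell_i$ have expected sum at most $(\gamma_K+3\epsilon)tn_0$.

Run the algorithm, and accept if the value of some agent $i$ exceeds \eqref{eq:no} with $\ell=\ell_i$. A NO instance is never accepted. If a YES instance is accepted with probability $p$, then $(\gamma_K+\delta)(1-2\epsilon)\leq\gamma_K+3\epsilon+p$. Thus $p\geq\delta/2$, which gives $NP=RP$.
\end{proof}

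\section{Allocation in phases with diminishing returns}\label{sec:dr}

\subsection{Our results}

\begin{theorem}\label{thm:alg}
For all $K\geq1$ and $\delta>0$ there is a randomized $(\rho_K-\delta)$-competitive algorithm for joint objectives in the $K$-phase model, with running time polynomial in $n$, $\sum_km_k$ and $1/\delta$. In particular, this holds for welfare maximization with monotone valuations that have diminishing returns.
\end{theorem}

\begin{theorem}\label{thm:hard}
For fixed $K\geq1$ and $\delta>0$, no randomized algorithm making polynomially many value queries is $(\rho_K+\delta)$-competitive for joint objectives.
\end{theorem}

\begin{theorem}\label{thm:sep}
For every $K\geq2$ there is a constant $\gamma'_K<\gamma_K$ such that no randomized algorithm making polynomially many value queries is $\gamma'_K$-competitive for welfare maximization with monotone submodular valuations.
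\end{theorem}

We first parametrize the recursion for $\rho_K$. For $T\geq\sqrt2$ let
\begin{equation}\label{eq:param}
c=\frac{T^2+T-1}{(T-1)(2T+3)}=\frac12+\frac{T+1}{T-1}\cdot\frac1{4T+6},\qquad
c'=\frac{T+2}{2T+3}=\frac12+\frac1{4T+6}.
\end{equation}
As $T$ grows, $c$ decreases from $1$ to $1/2$. So each $c\in(1/2,1]$ determines $T$ and $c'\in(1/2,c)$. Substitution shows that $c'$ is a root of $x^2-(5c-1)x+3c-1$. It is the smaller root, since $5c-1>2c'$. Hence $c=\rho_K$ gives $c'=\rho_{K+1}$. Moreover,
\begin{equation}\label{eq:eight}
\frac1{c'-1/2}-\frac1{c-1/2}=8+\frac4{T+1}.
\end{equation}
It follows that $T=\Theta(K)$ when $c=\rho_K$, and that $\rho_K-1/2\sim1/(8K)$.

\subsection{Analysis of the pool algorithm for diminishing returns}

Let $c,c',T$ be related by \eqref{eq:param}. Let $\nu$ be the probability density on $[0,T]$ that equals
\[
\nu_0=\frac{T+1}{T+2}\ \text{ on }[0,1],\qquad \nu_1=\frac1{(T+2)(T-1)}\ \text{ on }(1,T].
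\]

\begin{lemma}\label{lem:phase}
Run the pool algorithm with $N=\lceil Tm\rceil$, and with $\pi$ the distribution of $\lfloor mz\rfloor$ for $z\sim\nu$. Then \eqref{eq:star} holds for every objective $g$.
\end{lemma}

\begin{proof}
For a uniform $s$-subset $S\subseteq[N]$, put
\[
h(s/m)=\E[g(X_S)],\qquad q(s/m)=\E[g(X_S+R)],
\]
and interpolate linearly on $[0,N/m]$. Then $h(0)=0$, $h\leq q$, $h(1)=\E[g(B)]$ and $q(1)=\E[g(B+R)]$. The function $q$ is nondecreasing and concave. To see this, add the slots to $R$ in random order. By diminishing returns and symmetry, the expected gains do not increase.

Diminishing returns and monotonicity give
\[
\sum_{p\in O}g(p\mid X_S)\geq g(O\mid X_S+R)\geq g(O+R)-g(X_S+R).
\]
We insert this in Lemma~\ref{lem:pool} and use $q(\lfloor mz\rfloor/m)\leq q(z)$:
\begin{align*}
\E[g(O+R)]-2\eta\,\OPT&\leq\int_0^T\nu(z)\big(q(z)+h'(z)\big)\,dz\\
&=\int_0^T\nu(z)q(z)\,dz+\nu_1h(T)+(\nu_0-\nu_1)h(1).
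\end{align*}
Bound $h(T)$ by $q(T)$. The first two terms then integrate $q$ against a measure of mass $1+\nu_1$, namely $\nu$ together with an atom $\nu_1$ at $T$. This measure has mean $1$, because
\[
\int_0^T\nu(z)(z-1)\,dz+\nu_1(T-1)=-\frac{\nu_0}2+\nu_1\frac{T^2-1}2=0.
\]
So Jensen's inequality yields
\[
\E[g(O+R)]-2\eta\,\OPT\leq(1+\nu_1)\,q(1)+(\nu_0-\nu_1)\,h(1).
\]
Multiply by $c'=1/(1+\nu_0)$. By \eqref{eq:param}, $c'(1+\nu_1)=c$, and hence $c'(\nu_0-\nu_1)=1-c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\eta=\delta/(3K)$. In phase $k<K$, apply Lemma~\ref{lem:phase} with $c=\rho_{K-k}$. In the last phase run Greedy, which we analyze as in \cite{KPV13}. If it has allocated $B'$ so far in this phase, its expected gain from the next item is at least
\[
\frac1m\,\E\Big[\sum_{p\in O}g(p\mid B')\Big]\geq\frac1m\big(\E[g(O)]-g(B')\big).
\]
After $m$ items, $\E[g(B)]\geq(1-1/e)\E[g(O)]$. Here $R=\emptyset$, so this gives \eqref{eq:star} with $c'=\rho_1$ and any $c$. Lemma~\ref{lem:tele} completes the proof.
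\end{proof}

\subsection{Optimality of $\rho_K$}

The hard instances are built from one pair of real functions for each phase.

\begin{definition}
A \emph{profile} is a pair of continuously differentiable, convex, nonincreasing functions $a,d:\RR_+\to\RR_+$ that tend to $0$ and satisfy $a(0)+d(0)=1$ and $a'+d'=-a$. We write $h=1-a-d$, so that $h(0)=0$ and $h'=a$.
\end{definition}

Suppose that an amount $z$ of the current items has been allocated blindly. Then $h(z)$ will be the value obtained, $a(z)$ the value that the right allocation of this phase could add, and $d(z)$ the value that later phases could add. The identity $h'=a$ makes right and wrong choices look alike.

\paragraph{The hard instances.}
Fix profiles $(a_k,d_k)$ for $k\in[K]$, the last being $(e^{-z},0)$. For $Z\in\RR_+^K$ define
\[
P_{K+1}=0,\qquad P_k(Z)=h_k(Z_k)+d_k(Z_k)P_{k+1}(Z),\qquad P=P_1 .
\]
Each $P_k$ takes values in $[0,1]$. It is nondecreasing in $Z$, because $h_k'+d_k'=-a_k'\geq0$.

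Fix $\epsilon\in(0,1/2)$, an integer $L$ with $h_k(L-1)\geq1-\epsilon$ for all $k$, and $n\geq2L/\epsilon$. Every phase has length $m$, a large multiple of $n$. Phase $k$ has its own $m^3$ types, and $D_k$ is uniform on them. Each type has an \emph{owner}, chosen independently and uniformly from $[n]$. A pair $(i,j)$ is \emph{good} if $i$ owns $j$, and \emph{bad} otherwise.

For $z,o\geq0$ and $y\in[0,1]$, put $o_1=\min\{o,\epsilon\}$, $o_2=\min\{o,1\}-o_1$, and
\[
F_k(z,o,y)=h_k(z+o_1)+o_2\,a_k(z+\epsilon)+y\,d_k(z+\epsilon).
\]
Fix a unit $b\in\{m,m/n\}$. For a set $S$ of pairs, let $bz_k$ and $b\,o^{(k)}$ be its numbers of bad and good pairs from phase $k$. Define
\[
V_{K+1}=0,\qquad V_k(S)=\min\big\{1-\epsilon,\;F_k(z_k,o^{(k)},V_{k+1}(S))\big\},\qquad V=V_1 .
\]
Note that $V_k$ depends only on pairs from phases $k,\dots,K$, and that $V_k(\emptyset)=0$. In the \emph{joint instance}, $b=m$ and the objective is $V$. In the \emph{welfare instance}, $b=m/n$ and $w_i$ is $V$ applied to the pairs of agent $i$.

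\begin{claim}\label{cl:sub}
Each $V_k$ is monotone and submodular.
\end{claim}

\begin{proof}
We drop the index $k$ from $F,a,d$. Using $a=-a'-d'$, the right derivatives of $F$ are
\begin{align*}
\partial_zF&=\big[a(z+o_1)-a(z+\epsilon)\big]-(1-o_2)\,a'(z+\epsilon)-(1-y)\,d'(z+\epsilon),\\
\partial_oF&=a(z+o_1)\ \text{ if }o<1,\ \text{ and }0\text{ otherwise},\\
\partial_yF&=d(z+\epsilon).
\end{align*}
The functions $a$ and $d$ are convex and nonincreasing. So all three derivatives are nonnegative, and nonincreasing in each of $z,o,y$.

Assume the claim for $V_{k+1}$. Adding a pair from phase $k$ increases $z$ or $o$ by $1/b$. Adding a later pair increases $F$ by $d(z+\epsilon)$ times the marginal value of that pair in $V_{k+1}$. In both cases the gain is nonnegative and does not increase as $S$ grows. Taking the minimum with a constant preserves monotone submodularity.
\end{proof}

Call a set $S$ of pairs from one phase \emph{typical} if either $|S|\leq Lb$ and $S$ has at most $\epsilon b$ good pairs, or $|S|>Lb$ and $S$ has at least $(L-1)b$ bad pairs. A \emph{bundle} of phase $k$ is the set of all pairs allocated in that phase (in the joint instance), or the set of those belonging to one agent (in the welfare instance).

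\begin{claim}\label{cl:typ}
If an algorithm makes polynomially many queries, then all its bundles are typical with probability $1-o(1)$ as $m\to\infty$.
\end{claim}

\begin{proof}
In a fixed set of at most $Lb$ pairs, the number of good pairs is a sum of independent indicators, one for each type. Its mean is at most $Lb/n\leq\epsilon b/2$. By a Chernoff bound, it exceeds $\epsilon b$ with probability at most $e^{-\epsilon b/6}$. For a larger set, apply this to a fixed subset of size $Lb$. Thus any fixed set is typical with probability at least $1-e^{-\epsilon b/6}$.

For a typical set $S$ of pairs from phase $k$,
\begin{equation}\label{eq:blind}
V_k(S)=\min\{1-\epsilon,\;h_k(|S|/b)\}.
\end{equation}
Indeed, if $|S|\leq Lb$ then $o\leq\epsilon$ and $F_k(z,o,0)=h_k(z+o)$. Otherwise both sides equal $1-\epsilon$.

Now fix the coins of the algorithm, the arrivals, and the owners in phases before $k$. These determine the run before phase $k$. A query in phase $k$ contains no later pairs. Its answer therefore depends on the owners in phase $k$ only through values $V_k(S)$, for sets $S$ of pairs from phase $k$. Simulate the phase with these values replaced by the right-hand side of \eqref{eq:blind}. The simulated queries and bundles do not depend on the owners in phase $k$, so by a union bound they are all typical with probability $1-o(1)$. In that event the true run coincides with the simulation. A union bound over $k$ finishes the proof.
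\end{proof}

\begin{lemma}\label{lem:sym}
Let $\delta>0$. No algorithm making polynomially many queries is $(P(\one)+\delta)$-competitive for joint objectives. If $P$ lies below its tangent plane at $\one$ throughout $\RR_+^K$, the same holds for welfare maximization with monotone submodular valuations. Both statements also hold for a convex combination of two functions $P$ arising from two sequences of profiles.
\end{lemma}

\begin{proof}
We first bound the algorithm's value. Consider a set whose part in phase $k$ is typical and has size $bZ_k$, for every $k$. Then
\[
V_k\leq h_k(Z_k)+d_k(Z_k)V_{k+1}.
\]
If $Z_k\leq L$, this holds because $o^{(k)}\leq\epsilon$ and $z_k+\epsilon\geq Z_k$. If $Z_k>L$, it holds because $V_k\leq1-\epsilon\leq h_k(Z_k)$. By induction, $V\leq P(Z)$.

In the joint instance $Z\leq\one$. By Claim~\ref{cl:typ}, the algorithm's expected value is at most $P(\one)+o(1)$. In the welfare instance, the vectors $Z^i$ of the agents satisfy $\frac1n\sum_iZ^i\leq\one$. The tangent plane has nonnegative slopes, so the expected value per agent is again at most $P(\one)+o(1)$.

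Offline, give every item to its owner. With probability $1-o(1)$, no type is repeated and every agent owns at least $(1-\epsilon)m/n$ items of each phase. In both instances we then have $z_k=0$ and $o^{(k)}\geq1-\epsilon$ for all $k$. For $o\geq1-\epsilon$,
\[
F_k(0,o,y)=1-(1-o_2)\,a_k(\epsilon)-(1-y)\,d_k(\epsilon)\geq1-2\epsilon-(1-y)\,d_k(\epsilon).
\]
Since $d_K=0$ and $d_k\leq1$, induction gives $V\geq1-2K\epsilon$.

A competitive guarantee holds for each choice of owners, and hence on average over them. So the ratio is at most $P(\one)/(1-2K\epsilon)+o(1)$. This is less than $P(\one)+\delta$ for small $\epsilon$ and large $m$.

For a convex combination, take the same combination of the two functions $V$, with common owners and a common $L$. Typical sets are then the same for both, and every step applies to both terms at once.
\end{proof}

We now choose profiles that make the proof of Lemma~\ref{lem:phase} tight. That proof suggests that $q=h+d$ should be linear on $[0,T]$ and meet $h$ at $T$.

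\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For $T\geq\sqrt2$, let $\beta=2/(T^2+2T+2)$ and
\begin{equation}\label{eq:quad}
\big(a(z),d(z)\big)=
\begin{cases}
\big(\beta(1+T-z),\ \beta(T-z)^2/2\big)&\text{if }z\leq T,\\
\big(\beta e^{T-z},\ 0\big)&\text{if }z\geq T.
\end{cases}
\end{equation}
Values and first derivatives agree at $T$, both pieces satisfy $a'+d'=-a$, and $a(0)+d(0)=1$. So this is a profile. With $c$ and $c'$ as in \eqref{eq:param},
\[
h(1)+c\,d(1)=\frac{2T+1+c(T-1)^2}{T^2+2T+2}=\frac{T^3+4T^2+6T+4}{(2T+3)(T^2+2T+2)}=\frac{T+2}{2T+3}=c'.
\]
In phase $k<K$, use the profile \eqref{eq:quad} that corresponds to $c=\rho_{K-k}$. The last profile gives $P_K(\one)=1-1/e=\rho_1$. By backward induction, $P_k(\one)=\rho_{K-k+1}$. Thus $P(\one)=\rho_K$, and Lemma~\ref{lem:sym} applies.
\end{proof}

\subsection{Submodular valuations are harder than coverage}\label{sec:sep}

Let $P^{\rm sub}$ be the function $P$ from the last proof. It need not lie below its tangent plane, so in the welfare instance an algorithm might gain by serving different agents in different phases. We remove this gain by mixing in a strictly concave function.

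\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We first check that $\rho_K<\gamma_K$ for all $K\geq2$. For $K=2$ we have $\rho_2<0.561$ and $0.583<\gamma_2<0.584$. For $K\geq2$, let $x=\gamma_K-1/2\leq1/8$. As $\varphi''\geq-8$, we have $\gamma_{K+1}-1/2\geq x-4x^2$. So $1/(\gamma_K-1/2)$ grows by at most $4/(1-4x)\leq8$ in each step. By \eqref{eq:eight}, $1/(\rho_K-1/2)$ grows by more than $8$.

The pairs $\big(\lambda_ke^{-\lambda_kz},\,(1-\lambda_k)e^{-\lambda_kz}\big)$ are profiles, and the last is $(e^{-z},0)$. Their function $P$ is $P^{\rm cov}$ from \eqref{eq:pcov}. Its Hessian is negative definite, because the $K$ linear forms in the exponents are linearly independent.

Let $\omega(Z)=\min\{\|Z-\one\|^2,\|Z-\one\|\}$. There is a $\mu>0$ such that, on $\RR_+^K$, the function $P^{\rm cov}$ lies below its tangent plane at $\one$ by at least $\mu\,\omega(Z)$. On the unit ball around $\one$ this follows from the Hessian, and outside the ball it follows by concavity along rays. The gradient of $P^{\rm sub}$ is bounded and Lipschitz on $\RR_+^K$. So $P^{\rm sub}$ exceeds its own tangent plane at $\one$ by at most $C\,\omega(Z)$, for some $C>0$.

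Choose $\theta\in(0,1)$ with $\theta C\leq(1-\theta)\mu$. Then $(1-\theta)P^{\rm cov}+\theta P^{\rm sub}$ lies below its tangent plane at $\one$, and its value there is $\gamma_K-\theta(\gamma_K-\rho_K)$. By Lemma~\ref{lem:sym}, we may take $\gamma'_K=\gamma_K-\theta(\gamma_K-\rho_K)/2$.
\end{proof}

\begin{thebibliography}{BFFG19}

\bibitem[BFFG19]{BFFG19}
N. Buchbinder, M. Feldman, Y. Filmus, and M. Garg.
\newblock Online submodular maximization: Beating 1/2 made simple.
\newblock {\em Proc.\ of IPCO}, 2019. arXiv:1807.05529.

\bibitem[DJSW11]{DJSW11}
N. Devanur, K. Jain, B. Sivan, and C. Wilkens.
\newblock Near optimal online algorithms and fast approximation algorithms for resource allocation problems.
\newblock {\em Proc.\ of ACM EC}, 2011.

\bibitem[DS06]{DS06}
S. Dobzinski and M. Schapira.
\newblock An improved approximation algorithm for combinatorial auctions with submodular bidders.
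\newblock {\em Proc.\ of ACM-SIAM SODA}, 2006.

\bibitem[DRY11]{DRY11}
S. Dughmi, T. Roughgarden, and Q. Yan.
\newblock From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions.
\newblock {\em Proc.\ of ACM STOC}, 2011. arXiv:1103.0040.

\bibitem[DFL+24]{DFL24}
P. D\"utting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam.
\newblock The cost of consistency: Submodular maximization with constant recourse.
\newblock arXiv:2412.02492, 2024.

\bibitem[Fei98]{Fei98}
U. Feige.
\newblock A threshold of $\ln n$ for approximating set cover.
\newblock {\em Journal of the ACM}, 45(4):634--652, 1998.

\bibitem[FN21]{FN21}
Y. Feng and R. Niazadeh.
\newblock Batching and optimal multi-stage bipartite allocations.
\newblock {\em Proc.\ of ITCS}, 2021.

\bibitem[FW14]{FW14}
Y. Filmus and J. Ward.
\newblock Monotone submodular maximization over a matroid via non-oblivious local search.
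\newblock {\em SIAM Journal on Computing}, 43(2):514--542, 2014.

\bibitem[FNW78]{FNW78}
M. Fisher, G. Nemhauser, and L. Wolsey.
\newblock An analysis of approximations for maximizing submodular set functions II.
\newblock {\em Math.\ Prog.\ Study}, 8:73--87, 1978.

\bibitem[FZT26]{FZT26}
S. Fu, Q. Zhang, and D. Tao.
\newblock A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse.
\newblock arXiv:2609.09986, 2026.

\bibitem[GKSS26]{GKSS26}
A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh.
\newblock A Poisson process for submodular maximization.
\newblock 2026.

\bibitem[HKM11]{HKM11}
J. Hartline, R. Kleinberg, and A. Malekian.
\newblock Bayesian incentive compatibility via matchings.
\newblock {\em Proc.\ of ACM-SIAM SODA}, 2011.

\bibitem[KPV13]{KPV13}
M. Kapralov, I. Post, and J. Vondr\'ak.
\newblock Online submodular welfare maximization: Greedy is optimal.
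\newblock {\em Proc.\ of ACM-SIAM SODA}, 2013. arXiv:1204.1025.

\bibitem[KMZ15]{KMZ15}
N. Korula, V. Mirrokni, and M. Zadimoghaddam.
\newblock Online submodular welfare maximization: Greedy beats 1/2 in random order.
\newblock {\em Proc.\ of ACM STOC}, 2015. arXiv:1712.05450.

\bibitem[LS17]{LS17}
E. Lee and S. Singla.
\newblock Maximum matching in the online batch-arrival model.
\newblock {\em Proc.\ of IPCO}, 2017.

\bibitem[LLN06]{LLN06}
B. Lehmann, D. Lehmann, and N. Nisan.
\newblock Combinatorial auctions with decreasing marginal utilities.
\newblock {\em Games and Economic Behavior}, 55:270--296, 2006.

\bibitem[MSV08]{MSV08}
V. Mirrokni, M. Schapira, and J. Vondr\'ak.
\newblock Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions.
\newblock {\em Proc.\ of ACM EC}, 2008.

\bibitem[Von13]{Von13}
J. Vondr\'ak.
\newblock Symmetry and approximability of submodular maximization problems.
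\newblock {\em SIAM Journal on Computing}, 42(1):265--304, 2013.

\end{thebibliography}
\end{document}
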